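# Variable Sparsity and the Query Complexity of Learning the Entire Pareto Front

Claude

*Autonomous unpublished manuscript*

## Abstract

A central goal of multi-objective optimization is to train once and then serve every trade-off. We determine, for every function-variable dependency matrix, how the structure controls the number $N$ of gradient queries that this takes. Each objective is smooth and strongly convex in its own variables, with condition number at most $\kappa$, and may miss its target by $\varepsilon$ times its initial optimality gap. The variables come in blocks of arbitrary dimension. Let $n\ge2$ be the largest number of objectives sharing a block, and let $b$ be the size of the largest identity submatrix lying under an all-ones row. For fixed $\kappa\ge3$ and $\varepsilon\le10^{-5}$, we prove that $\log N$ is polynomially related to $b+\log n$, and that the worst-case degree of the polynomial is $\Theta(\sqrt\kappa\log(1/\varepsilon))$. In particular, $N$ is quasi-polynomial in the number of objectives exactly when $b$ is polylogarithmic. It stays bounded exactly when each objective shares variables with boundedly many others. The same two criteria apply to finding approximate stationary points of all weighted sums of smooth nonconvex objectives that are bounded from below.

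## 1 Introduction

Multi-objective optimization (MOO) has many solutions, and the one a user wants is often unknown at training time. This has motivated methods that learn the whole Pareto front in advance and produce a model for any later request without retraining. Their main obstacle is the number $m$ of objectives. Classical guarantees for approximating the front are exponential in $m$, while multi-task and federated learning may have one objective for every task or client.

Such problems are usually structured, since each objective depends on only some of the variables. Hu and Yu (2025) encode this structure in a binary matrix $A$ and use it to sharpen Pareto stationarity. They show that, once the cycles of the associated bipartite graph are contracted, each block of variables can weigh the objectives in its own way. Their results concern a single solution. They suggest a broader question: *for which dependency matrices can the entire front be learned at a cost that is not exponential in $m$?*

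In this work, we answer this question for objectives that are smooth and strongly convex in their own variables, with error measured against each objective's initial optimality gap. Acyclicity turns out to be neither necessary nor sufficient. The obstruction is a submatrix that we call a *comb*:

$$
C_3=\begin{pmatrix}1&1&1\\1&0&0\\0&1&0\\0&0&1\end{pmatrix},
\qquad
C_b=\begin{pmatrix}\mathbf 1^\top\\ \mathrm{Id}_b\end{pmatrix}.
\tag{1}
$$

In a comb, $b$ objectives can pull independently on different variables of one further objective. That objective must then be examined at exponentially many points. Our main result is the converse: at fixed conditioning and accuracy, the absence of a large comb is enough to make the query cost quasi-polynomial.

Our contributions are as follows.

- For every matrix, every fixed $\kappa\ge3$ and every fixed $\varepsilon\le10^{-5}$, we characterize the logarithm of the query complexity up to a polynomial (Theorem 1). We also determine the worst-case degree of that polynomial up to a universal constant (Theorem 2).
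- We give a deterministic algorithm for the upper bound (Theorem 3). At fixed $\kappa$ and $\varepsilon$, its query count is polynomial in $m$ on the multi-task and ladder structures of Hu and Yu. It is independent of $m$ on all structures of bounded degree.
- We prove that block-wise averages, with arbitrary weights, can be approximated from few objectives unless a large comb is present (Lemma 2). This is the main technical step, and it does not involve convexity.
- We extend the characterization to smooth nonconvex objectives bounded from below, where the task is approximate stationarity for every weight vector (Theorem 4).

All bounds count oracle queries, in the worst case over block dimensions. The upper bounds grow rapidly with $\kappa$ and $1/\varepsilon$, and we do not propose the algorithm for practical use.

## 2 Related Works

**Gradient-based MOO.** The multiple gradient descent algorithm (Fliege and Svaiter, 2000; Désidéri, 2012) seeks one Pareto stationary point, and was brought to multi-task learning by Sener and Koltun (2018). See Fliege et al. (2019) and Sampaio (2025) for complexity bounds, and Hu et al. (2026) for general gradient aggregation. We take from Hu and Yu (2025) the dependency matrix, the use of different weights in different blocks, and the idea of requiring curvature only in an objective's own variables.

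**Approximating the front.** Papadimitriou and Yannakakis (2000) construct approximate Pareto sets whose size is polynomial for fixed $m$ but exponential in $m$. For convex problems, Ararat et al. (2023) obtain Euclidean error $O(k^{-2/(m-1)})$ after $k$ iterations. These results cover more general objectives than ours, and they return explicit lists or polyhedra. Example 1 shows why we must allow an implicit representation.

**Front learning.** Implicit representations in current use include hypernetworks (Navon et al., 2021) and interpolated models (Dimitriadis et al., 2023; Ramé et al., 2023). Kim et al. (2026) build portfolios from grids of weights, and Wegel et al. (2025) study the statistical cost of learning many trade-offs. We know of no earlier characterization of the query cost in terms of the dependency matrix.

**Techniques.** Lemma 2 combines Maurey's sampling argument (Pisier, 1981) with coordinated sampling (Cohen, 1997) and backwards analysis (Seidel, 1993). Identity submatrices play a related role in the star number of Hanneke and Yang (2015). Our algorithm simulates Nesterov's method with errors (Nesterov, 2018; Schmidt et al., 2011), using the telescoping idea of multilevel Monte Carlo (Giles, 2008; E et al., 2021). Its surrogate functions come from smooth convex interpolation (Drori, 2017; Taylor et al., 2017). The lower bounds use the classical devices of hidden perturbations and chain quadratics (Nemirovski and Yudin, 1983; Nesterov, 2018).

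## 3 Preliminaries

### 3.1 Dependency structure

The variable $\mathbf w=(\mathbf w_1,\dots,\mathbf w_k)$ consists of blocks $\mathbf w_j\in\mathbb R^{d_j}$. The dependency matrix $A\in\{0,1\}^{m\times k}$ has no zero row or column. Write

$$
I_i=\{j:A_{ij}=1\},\qquad F_j=\{i:A_{ij}=1\},\qquad W_i=\prod_{j\in I_i}\mathbb R^{d_j}.
$$

Objective $f_i$ is a function on $W_i$. We write $\mathbf w|_i$ for the restriction of $\mathbf w$ to $W_i$, and $\mathbf f(\mathbf w)=(f_i(\mathbf w|_i))_{i\in[m]}$. Objectives $i$ and $l$ are *neighbors* if $I_i\cap I_l\ne\emptyset$, so each objective is its own neighbor. We assume throughout that some block is shared by at least two objectives.

Except in Theorem 4, each $f_i$ is $\mu_i$-strongly convex on $W_i$ and has a $\kappa\mu_i$-Lipschitz gradient, with $\mu_i$ and $\kappa$ known. The task below is invariant under rescaling individual objectives, so we set $\mu_i=1$. The starting point is $\mathbf 0$, and the initial gaps are

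$$
\Delta_i=f_i(\mathbf 0)-\inf f_i .
$$

### 3.2 Learning the front

Vector inequalities are componentwise. A target $\mathbf r\in\mathbb R^m$ is *attainable* if $\mathbf f(\mathbf w)\le\mathbf r$ for some $\mathbf w$. The minimal attainable targets form the Pareto front. A *query* at $\mathbf w$ returns the values and gradients of all $m$ objectives.

**Definition 1** (Front complexity). *A front learner first makes its queries. It then receives an attainable target $\mathbf r$ and, without further queries, must return $\mathbf w$ such that*

$$
\mathbf f(\mathbf w)\le\mathbf r+\varepsilon\boldsymbol\Delta .
\tag{2}
$$

*We denote by $N(A,\kappa,\varepsilon)$ the least query budget with which, for every choice of block dimensions, some learner succeeds with probability at least $2/3$ on every pair $(\mathbf f,\mathbf r)$.*

Our lower bounds allow randomization. Our algorithms are deterministic, so they succeed on all targets simultaneously.

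### 3.3 Block-wise weights

For a nonzero weight vector $\boldsymbol\lambda\ge\mathbf 0$, put

$$
\Phi=\boldsymbol\lambda^\top\mathbf f,\qquad \sigma_j=\sum_{i\in F_j}\lambda_i .
$$

Whenever $\boldsymbol\lambda$ is fixed, we leave out the objectives with $\lambda_i=0$ and the blocks with $\sigma_j=0$.

Give each objective a private copy of its variables. On the resulting space $\mathcal W=\prod_iW_i$ we use the norm

$$
\|u\|_\lambda^2=\sum_i\lambda_i\|u_i\|^2 .
$$

We identify $\mathbf w$ with $(\mathbf w|_i)_i$. These consistent families form a subspace $\mathcal C\subseteq\mathcal W$. The orthogonal projection $P$ onto $\mathcal C$ averages each block with its own normalized weights:

$$
(Pu)_i=\bar u|_i,\qquad \bar u_j=\sum_{l\in F_j}\frac{\lambda_l}{\sigma_j}\,u_{l,j}.
\tag{3}
$$

## 4 Illustrative Examples

The first example separates the size of a front from the cost of learning it.

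**Example 1.** Take $m/2$ scalar variables, each with the two objectives $(w_j-1)^2$ and $(w_j+1)^2$. The Pareto set is $[-1,1]^{m/2}$. For $\varepsilon<1$, no point satisfies (2) for the targets of two different corners. Any explicit list of solutions therefore has at least $2^{m/2}$ members. Yet one query examines all pairs at once, so the query cost of this structure does not grow with $m$.

One might expect all acyclic structures to be easy as well. The next example shows two trees with very different behavior.

**Example 2.** In the multi-task problem $f_i=\|\mathbf w_0-\mathbf e_i\|^2+w_i^2$, the shared block ranges over a simplex on the Pareto set. Every point of the simplex is within $1/\sqrt K$ of an average of $K$ vertices. Thus $m^K$ points cover everything an objective sees, up to that error.

Now take $f_0=\|\mathbf w\|^2$ and $f_i=(w_i-1)^2$ for $i\in[b]$. The dependency matrix is the comb $C_b$, and the Pareto set is $[0,1]^b$. Objective $f_0$ sees the whole cube. Covering it to within a small fixed fraction of its diameter takes exponentially many points.

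## 5 Combs and the Complexity of the Front

**Definition 2** (Comb number). *The comb number $b=b(A)$ is the largest $b$ such that $C_b$ is a submatrix of $A$, up to permuting rows and columns. We also set*

$$
n=\max_j|F_j|,\qquad s=\max_i|I_i|,\qquad \omega=b+\ln n .
$$

Duplicating a column changes neither $b$ nor $n$. Both can therefore be read from the matrix with one column per scalar variable.

Our main result says that $\omega$ controls the complexity of every structure. The letter $C$, without a subscript, denotes a universal constant. Proofs are in Appendix A.

**Theorem 1.** *For every dependency matrix $A$ with $n\ge2$, every $\kappa\ge3$ and every $0<\varepsilon\le10^{-5}$,*

$$
\tfrac13\max\{e^{b/8},\,n-1\}\ \le\ N(A,\kappa,\varepsilon)\ \le\ \exp\!\Big((\kappa\omega)^{C\sqrt\kappa\,\ln(1/\varepsilon)}\Big).
\tag{4}
$$

The lower bound gives $\ln(3N)=\Omega(\omega)$. For fixed $\kappa$ and $\varepsilon$, the upper bound gives $\ln N\le\omega^{O(1)}$. Neither bound depends in any other way on the number of objectives or variables.

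**Corollary 1.** *Fix $\kappa\ge3$ and $0<\varepsilon\le10^{-5}$. Consider any sequence of dependency matrices with $m\to\infty$.*

1. *$N$ is bounded if and only if the number of neighbors of an objective is uniformly bounded.*
2. *$N\le\exp((\ln m)^{O(1)})$ if and only if $b\le(\ln m)^{O(1)}$.*
3. *$N\le\exp(m^{o(1)})$ if and only if $b\le m^{o(1)}$.*

For a class of matrices closed under taking submatrices and permuting rows and columns, this gives a dichotomy. If the class omits some comb, its complexity is at most quasi-polynomial. Otherwise it contains $C_{m-1}$ for every $m$, and its complexity is at least exponential.

The exponent in (4) cannot be improved beyond a constant factor, even on trees.

**Theorem 2.** *Let $\kappa\ge3$, let $0<\varepsilon\le10^{-5}$, and let $q\ge2$ be an integer. There is a matrix $A$ whose bipartite graph is a tree, with $n=2$ and $q\le b\le s\le q+1$, such that*

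$$
N(A,\kappa,\varepsilon)\ \ge\ \tfrac13\exp\!\Big(\tfrac18\,q^{\sqrt\kappa\,\ln(1/\varepsilon)/300}\Big).
$$

*Consequently, with universal implied constants,*

$$
\limsup_{\omega(A)\to\infty}\frac{\ln\ln N(A,\kappa,\varepsilon)}{\ln\omega(A)}=\Theta\big(\sqrt\kappa\,\ln(1/\varepsilon)\big).
$$

Thus the iteration count of accelerated gradient descent reappears as the degree of the polynomial in Theorem 1. In the construction, it is the distance over which a change of preferences propagates through the dependency graph.

## 6 Learning the Front from Patchworks

The algorithm runs accelerated gradient descent for all weight vectors at once. With private copies of the variables, the weights enter only through the averaging step (3). We show that this step has few approximately distinct outcomes from the viewpoint of any one objective.

The comb number enters through the following facts.

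**Lemma 1.** *Fix an objective $i$.*

1. *It has at most $bn$ neighbors.*
2. *In any finite sequence of objectives, at most $b$ positions cover a block of $I_i$ that no other position covers.*
3. *For any set $L$ of objectives, the blocks of $I_i$ covered by $L$ are covered by at most $b$ members of $L$, all of them neighbors of $i$.*

Define

$$
h=\begin{cases}1,&\text{if the sets }I_i\text{ are totally ordered by inclusion},\\ \min\{s,\ b(1+\ln n)\},&\text{otherwise}.\end{cases}
\tag{5}
$$

In both cases $b\le h$.

**Definition 3** (Patchwork). *A patch for $i$ is a pair $(l,J)$, where $l$ is a neighbor of $i$ and*

$$
J=(I_i\cap I_l)\setminus\bigcup_{l'\in L}I_{l'}
$$

*for some set $L$ of at most $b$ neighbors of $i$. For $u\in W_l$, let $u[J]\in W_i$ agree with $u$ on $J$ and vanish elsewhere.*

*Given sets $U_l\subseteq W_l$, a $K$-patchwork of $(U_l)_l$ for $i$ is $1/K$ times a sum of at most $3hK^2$ vectors $u[J]$, where $(l,J)$ is a patch for $i$ and $u\in U_l$. Repetitions are allowed.*

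This definition does not involve $\boldsymbol\lambda$. Nevertheless, patchworks approximate the averaging step for every $\boldsymbol\lambda$, however unbalanced.

**Lemma 2** (Sparse averaging). *For every weight vector $\boldsymbol\lambda$, every $u\in\mathcal W$ and every integer $K\ge10$, there is $v\in\mathcal W$ such that each $v_i$ is a $K$-patchwork of $(\{u_l\})_l$ for $i$ and*

$$
\|v-Pu\|_\lambda\le\frac3{\sqrt K}\,\|u\|_\lambda .
$$

A *history* of objective $i$ is a sequence $(x^0,\dots,x^t)$ in $W_i$ with $x^0=0$. Given a step size $\eta$ and a momentum $\beta$, it determines

$$
y^\tau=x^\tau+\beta(x^\tau-x^{\tau-1}),\qquad
z^\tau=y^\tau-\eta\nabla f_i(y^\tau),\qquad
u^\tau=z^\tau-z^{\tau-1},
\tag{6}
$$

where $x^{-1}=z^{-1}=0$. Algorithm 1 explores every history that patchworks can produce.

---

**Algorithm 1: Patchwork exploration**

**Input:** matrix $A$, oracle for $\mathbf f$, parameters $\eta,\beta,K,T$.

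1. Set $\mathcal H_i^0=\{(0)\}$ for every $i$.
2. For $t=0,\dots,T$:
   - For every $i$ and every history in $\mathcal H_i^t$, obtain $f_i(y^t)$ and $\nabla f_i(y^t)$. Let $U_i^t$ be the set of resulting increments $u^t$.
   - If $t<T$, form $\mathcal H_i^{t+1}$ by extending each history in $\mathcal H_i^t$ with every vector $x^{t+1}=\sum_{\tau=0}^tv^\tau$, where $v^\tau$ is a $(4^{t-\tau}K)$-patchwork of $(U_l^\tau)_l$ for $i$.

**Output:** the histories and all oracle answers.

---

To serve a target, let $\mathcal Y_i$ be the set of points at which $f_i$ was evaluated. Define the convex surrogate

$$
\hat f_i(x)=\min_{\theta}\ \sum_{y\in\mathcal Y_i}\theta_y\Big(f_i(y)-\frac{\|\nabla f_i(y)\|^2}{2\kappa}\Big)
+\frac\kappa2\Big\|x-\sum_{y\in\mathcal Y_i}\theta_y\Big(y-\frac{\nabla f_i(y)}\kappa\Big)\Big\|^2,
\tag{7}
$$

where $\theta$ ranges over probability vectors. Put $\hat\Delta_i=f_i(\mathbf 0)-\min\hat f_i$. On receiving $\mathbf r$, the learner returns any solution of

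$$
\hat{\mathbf f}(\mathbf w)\le\mathbf r+\varepsilon\hat{\boldsymbol\Delta}.
\tag{8}
$$

**Theorem 3.** *Let $\kappa\ge1$ and $0<\varepsilon\le1/2$. Run Algorithm 1 with*

$$
\eta=\frac1\kappa,\qquad \beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad K=\lceil10^6\kappa^2\rceil,\qquad T=\lceil2\sqrt\kappa\ln(40/\varepsilon)\rceil .
$$

*Then (8) is feasible for every attainable $\mathbf r$, and each of its solutions satisfies (2). The number of queries is at most*

$$
n^{(2\kappa h)^{C\sqrt\kappa\ln(1/\varepsilon)}}.
$$

*In particular, for fixed $\kappa$ and $\varepsilon$ it is polynomial in $n$ whenever $s$ is bounded or the sets $I_i$ are nested.*

The same exploration works without convexity, if requests are weight vectors and the goal is stationarity.

**Theorem 4.** *Suppose only that each $f_i$ is bounded from below and has a $1$-Lipschitz gradient. Define $N_{\rm st}(A,\varepsilon)$ as in Definition 1, except that the learner receives a weight vector $\boldsymbol\lambda$ and must return $\mathbf w$ with*

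$$
\sum_{j:\sigma_j>0}\frac{\|\nabla_{\mathbf w_j}\Phi(\mathbf w)\|^2}{\sigma_j}\le\varepsilon\,\boldsymbol\lambda^\top\boldsymbol\Delta .
\tag{9}
$$

*For $0<\varepsilon\le10^{-5}$,*

$$
\tfrac13\max\{e^{b/8},\,n-1\}\ \le\ N_{\rm st}(A,\varepsilon)\ \le\ n^{(2h/\varepsilon)^{C/\varepsilon}} .
$$

*Hence the three criteria of Corollary 1 also hold for $N_{\rm st}$.*

We add two remarks. **1)** The patchwork approximation is accurate only on weighted average, but (2) holds for every objective. Convexity of the surrogate bridges this gap with no loss in $m$. **2)** For positive weights, the left side of (9) vanishes only if $\nabla\Phi(\mathbf w)=\mathbf 0$. Such a point is refined Pareto stationary in the sense of Hu and Yu (2025).

**Complexity.** The queries are made in $T+1$ parallel rounds. With the vectors $\theta$ as additional variables, (8) is a convex quadratic feasibility problem whose size is polynomial in the size of the recorded data.

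## 7 Dependency Structures in Machine Learning

The table applies Theorems 1 and 3 at fixed $\kappa\ge3$ and $\varepsilon\le10^{-5}$, under the assumptions of Section 3. Its first three rows are the structures in the benchmark experiments of Hu and Yu (2025).

| Structure | $b$ | $n$ | Queries for the entire front |
|---|---|---|---|
| Multi-task: one shared block and private blocks | $1$ | $m$ | $m^{\Theta(1)}$ |
| Ladder: $I_i=\{1,\dots,i\}$ | $1$ | $m$ | $m^{\Theta(1)}$ |
| Chain | $2$ | $2$ | $O(1)$ |
| Bounded row and column sums, with any cycles | $O(1)$ | $O(1)$ | $O(1)$ |
| Branched network: each task uses a path from the root of a tree of modules | $1$ | $m$ | at most quasi-polynomial |
| One global objective and $m-1$ disjoint local ones | $m-1$ | $2$ | $e^{\Omega(m)}$ |

Sparser does not always mean easier. The all-ones matrix has polynomial complexity, while the comb has at least exponential complexity. This is consistent because a comb instance is not strongly convex in all variables, so it is not an instance of the dense class.

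## 8 Conclusion and Discussion

For objectives that are smooth and strongly convex in their own variables, at fixed $\kappa\ge3$ and small fixed $\varepsilon$, the logarithm of the cost of learning the Pareto front is polynomially related to $b+\ln n$. Large combs are therefore the only obstruction to quasi-polynomial query complexity.

We have not determined whether a bounded comb number always gives polynomial complexity. We prove this when $s$ is bounded or the rows are nested, and obtain a quasi-polynomial bound otherwise. It would also be useful to find practical front learners that combine stored models block by block, as patchworks do.

## A Proofs

### A.1 Combs and sparse averaging

**Proof of Lemma 1.** For part 1, choose an inclusion-minimal set $J\subseteq I_i$ that meets $I_l$ for every neighbor $l\ne i$. By minimality, each $j\in J$ has a neighbor $l\ne i$ with $I_l\cap J=\{j\}$. These rows, row $i$ and the columns $J$ form a comb. Hence $|J|\le b$, and $i$ has at most $1+b(n-1)\le bn$ neighbors.

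For part 2, suppose that $c$ positions each cover a block of $I_i$ that no other position covers. Since $b\ge1$, we may assume $c\ge2$. The objectives at these positions are then distinct, and none is $i$. With row $i$ and the $c$ blocks they form $C_c$, so $c\le b$.

For part 3, apply part 2 to an inclusion-minimal subset of $L$ that covers the same blocks of $I_i$. $\square$

**Proof of Lemma 2.** Normalize $\sum_l\lambda_l=1$.

*One sample.* Draw objectives $l_1,l_2,\dots$ independently from $\boldsymbol\lambda$. Let $t_j$ be the first time $t$ with $l_t\in F_j$. Then $t_j$ is geometric with parameter $\sigma_j$, so for every $a>0$,

$$
\Pr(t_j\le a)\le a\sigma_j,\qquad \Pr(t_j>a)\le\frac1{a\sigma_j}.
\tag{10}
$$

The objective $l_{t_j}$ is independent of $t_j$, and equals $l\in F_j$ with probability $\lambda_l/\sigma_j$.

Call $t$ a *record for $i$* if $t=t_j$ for some $j\in I_i$. This means that position $t$ covers a block of $I_i$ that no other position among the first $t$ covers. By Lemma 1(2) and exchangeability,

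$$
\Pr(t\text{ is a record for }i)\le b/t .
\tag{11}
$$

We will assign to each $i$ a deterministic window $(a_i^-,a_i^+]$. Define $\tilde v_i\in W_i$ by

$$
\tilde v_{i,j}=u_{l_{t_j},j}\,\mathbf 1\{a_i^-<t_j\le a_i^+\}.
$$

By Lemma 1(3), $\tilde v_i$ is a sum of vectors $u_l[J]$, with one patch $(l,J)$ for each record in the window.

*The windows.* Let $\pi_{ij}$ be the probability that $t_j$ lies outside the window of $i$. We choose the windows so that

$$
\sum_{i\in F_j}\lambda_i\pi_{ij}\le\frac{2\sigma_j}K\quad\text{for all }j,
\qquad
\mathbb E\,\#\{\text{records for }i\text{ in its window}\}\le hK\quad\text{for all }i.
\tag{12}
$$

By (11), the expectation is at most $b(1+\ln(a_i^+/a_i^-))$ whenever $a_i^->0$. There are three cases.

- If $h=s$, use all times. Then $\pi_{ij}=0$, and there are at most $s$ records.

- If $h=b(1+\ln n)$, take $a_i^-=1/(nK\lambda_i)$ and $a_i^+=K/\lambda_i$. By (10) and $\lambda_i\le\sigma_j$,
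$$
\lambda_i\pi_{ij}\le\frac{\sigma_j}{nK}+\frac{\lambda_i}K .
$$
Summing over $i\in F_j$ gives the first bound. The second follows from $1+\ln(nK^2)\le(1+\ln n)K$.

- If the rows are nested, order them so that $I_1\supseteq I_2\supseteq\cdots$, and put $c_i=\lambda_1+\dots+\lambda_i$. Each $F_j$ is an initial segment, so $c_i\le\sigma_j$ for $i\in F_j$. Take $a_i^-=1/(4K^2c_i)$ and $a_i^+=K/c_i$. Using (10) and $\min\{1,a\}\le\sqrt a$ gives
$$
\pi_{ij}\le\frac{\sqrt{\sigma_j}}{2K\sqrt{c_i}}+\frac1K .
$$
The first bound follows from $\sum_{i\in F_j}\lambda_i/\sqrt{c_i}\le\int_0^{\sigma_j}a^{-1/2}\,da=2\sqrt{\sigma_j}$. The second follows from $b=1$ and $1+\ln(4K^3)\le K$, which holds for $K\ge10$.

*Averaging.* Let $v_i$ be the mean of $K$ independent copies of $\tilde v_i$. Put

$$
M_j=\sum_{l\in F_j}\frac{\lambda_l}{\sigma_j}\|u_{l,j}\|^2\ \ge\ \|\bar u_j\|^2 .
$$

Since $\mathbb E\,\tilde v_{i,j}=(1-\pi_{ij})\bar u_j$ and $\mathbb E\|\tilde v_{i,j}\|^2\le M_j$,

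$$
\mathbb E\|v_i-(Pu)_i\|^2\le\sum_{j\in I_i}\Big(\pi_{ij}+\frac1K\Big)M_j .
$$

By Markov's inequality, some outcome has squared error at most three times this bound and uses at most $3hK^2$ patches. Fix such an outcome separately for each $i$. Then (12) gives

$$
\|v-Pu\|_\lambda^2\le3\sum_j\frac{3\sigma_j}K M_j=\frac9K\|u\|_\lambda^2 .\qquad\square
$$

### A.2 Two properties of Algorithm 1

**Lemma 3.** *Let $K\ge10$ and $\Gamma=7hK^2$. Algorithm 1 can be run with at most $n^{\Gamma^{T+2}}$ queries.*

*Proof.* Put $\chi=(b+1)\ln(bn+1)$. By Lemma 1(1), each objective has at most $bn(bn+1)^b\le e^\chi-1$ patches. Let $Q_t=\max_i|\mathcal H_i^t|$ and $q_t=\chi+\ln Q_t$.

A $(4^{t-\tau}K)$-patchwork has at most $3hK^216^{t-\tau}$ slots. Each slot is empty or holds a patch and an increment, so it can be filled in at most $e^\chi Q_\tau$ ways. Hence

$$
q_{t+1}\le q_t+3hK^2\sum_{\tau=0}^t16^{t-\tau}q_\tau .
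$$

Since $q_0=\chi$ and $\Gamma\ge32$, induction gives $q_{t+1}\le\chi\Gamma^t(1+6hK^2)\le\chi\Gamma^{t+1}$.

Color the objectives greedily with $bn$ colors so that distinct neighbors have different colors. Objectives of one color use disjoint blocks, so a single query evaluates each of them at a point of our choice. The total number of queries is at most

$$
bn\sum_{t=0}^TQ_t\le(T+1)\exp(\chi\Gamma^T).
$$

Finally, $bn+1\le n^{b+1}$ and $b\le h$ give $\chi\le4h^2\ln n$. Also $T+1\le n^T$. The claim follows from $T+4h^2\Gamma^T\le\Gamma^{T+2}$. $\square$

**Lemma 4.** *Let $K\ge10$. For every weight vector $\boldsymbol\lambda$, one can select a history in each $\mathcal H_i^T$ so that the resulting sequences $x^t,y^t,z^t,u^t\in\mathcal W$ satisfy*

$$
\|x^{t+1}-Pz^t\|_\lambda\le\frac3{\sqrt K}\sum_{\tau=0}^t2^{-(t-\tau)}\|u^\tau\|_\lambda\qquad(0\le t<T).
\tag{13}
$$

*The selection requires no further queries.*

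*Proof.* Suppose the histories have been chosen up to time $t$. Apply Lemma 2 to each $u^\tau$ with parameter $4^{t-\tau}K$, and let $x^{t+1}$ be the sum of the resulting approximations. Algorithm 1 includes this extension. Since $z^t=\sum_{\tau\le t}u^\tau$, the triangle inequality gives (13). All quantities involved are recorded, so a finite search finds a valid selection. $\square$

In the next two subsections we fix $\boldsymbol\lambda$ and these histories. Norms and gradients on $\mathcal W$ and $\mathcal C$ refer to $\|\cdot\|_\lambda$. Define

$$
\Psi(y)=\sum_i\lambda_if_i(y_i),\qquad E=\boldsymbol\lambda^\top\boldsymbol\Delta=\Psi(0)-\inf\Psi .
$$

Then $\nabla\Psi(y)=(\nabla f_i(y_i))_i$. The restriction of $\Psi$ to $\mathcal C$ is $\Phi$, with gradient $G=P\nabla\Psi$. We also put

$$
X^{-1}=X^0=0,\qquad X^{t+1}=Pz^t,\qquad e^t=x^t-X^t .
$$

### A.3 Proof of Theorem 3

Both $\Psi$ and $\Phi$ are $1$-strongly convex and $\kappa$-smooth. Let $w^*$ minimize $\Phi$ on $\mathcal C$, with value $\Phi^*$, and put $\alpha=1/\sqrt\kappa$.

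**Step 1: an exact accelerated step.** We recall the standard potential argument. For $X,X'\in\mathcal C$, let

$$
v=X'+\frac{X-X'}\alpha,\qquad V(X,X')=\Phi(X)-\Phi^*+\tfrac12\|v-w^*\|^2,
$$

$$
Y=X+\beta(X-X')=X+\frac\alpha{1+\alpha}(v-X),\qquad X^+=Y-\frac{G(Y)}\kappa .
$$

Smoothness and strong convexity give, for every $p\in\mathcal C$,

$$
\Phi(X^+)+\frac\kappa2\|X^+-p\|^2\le\Phi(p)+\frac{\kappa-1}2\|p-Y\|^2 .
$$

Take $p=(1-\alpha)X+\alpha w^*$. The left side equals $\Phi^*+V(X^+,X)$. On the right side,

$$
\Phi(p)\le(1-\alpha)\Phi(X)+\alpha\Phi^*-\frac{\alpha(1-\alpha)}2\|X-w^*\|^2 .
$$

Moreover $p-Y=-\frac\alpha{1+\alpha}[(v-w^*)+\alpha(X-w^*)]$, so convexity of the squared norm gives

$$
(\kappa-1)\|p-Y\|^2\le(1-\alpha)\big(\|v-w^*\|^2+\alpha\|X-w^*\|^2\big).
$$

Adding these bounds yields

$$
V(X^+,X)\le(1-\alpha)V(X,X').
\tag{14}
$$

We need two further facts. Since $\|G\|^2\le2\kappa(\Phi-\Phi^*)$, the function $\sqrt{\Phi-\Phi^*}$ is $\sqrt{\kappa/2}$-Lipschitz. Hence $\sqrt V$ is $\sqrt\kappa$-Lipschitz in its first argument.

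Next, write $V=V(X,X')$. Both $X$ and $v$ lie within $\sqrt{2V}$ of $w^*$. The point $Y$ lies on the segment between them, and $\|Y-X\|\le2\alpha\sqrt{2V}$. Therefore

$$
\|Y-w^*\|\le\sqrt{2V},\qquad \Phi(Y)-\Phi^*\le9V .
\tag{15}
$$

**Step 2: the selected histories.** Put

$$
V_t=V(X^t,X^{t-1}),\qquad Y^t=X^t+\beta(X^t-X^{t-1}),\qquad D_t=\sqrt{2E}\,(1-\alpha/4)^t .
$$

Note that $D_{t-1}\le\frac43D_t$. We prove by induction that

$$
\sqrt{V_t}\le D_t,\qquad \|e^t\|\le\frac{D_t}{16\kappa}\qquad(0\le t\le T).
\tag{16}
$$

For $t=0$, we have $e^0=0$ and $V_0\le2(\Phi(0)-\Phi^*)\le2E$. Suppose (16) holds up to time $t$. For $\tau\le t$,

$$
\|y^\tau-Y^\tau\|\le2\|e^\tau\|+\|e^{\tau-1}\|\le\frac{D_\tau}{4\kappa}.
\tag{17}
$$

The map $y\mapsto y-\nabla\Psi(y)/\kappa$ and the projection $P$ are nonexpansive. Thus $X^{t+1}$ is within $D_t/(4\kappa)$ of the exact step from $Y^t$. By (14) and the Lipschitz property of $\sqrt V$,

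$$
\sqrt{V_{t+1}}\le\Big(1-\frac\alpha2\Big)D_t+\sqrt\kappa\,\frac{D_t}{4\kappa}=D_{t+1}.
$$

By (15) and (17), $\|y^\tau-w^*\|\le2D_\tau$. For $1\le\tau\le t$ this gives

$$
\|u^\tau\|\le\|y^\tau-y^{\tau-1}\|\le5D_\tau .
$$

Also $\|u^0\|=\|\nabla\Psi(0)\|/\kappa\le D_0$. Now (13) and $\sqrt K\ge1000\kappa$ imply

$$
\|e^{t+1}\|\le\frac{15D_t}{\sqrt K}\sum_{a\ge0}\Big(\frac23\Big)^a\le\frac{60D_{t+1}}{\sqrt K}\le\frac{D_{t+1}}{16\kappa}.
$$

This proves (16), and (17) then holds up to time $T$.

**Step 3: the surrogate.** The function $\hat f_i$ is finite and convex, being a partial minimum of a jointly convex function over a simplex. We claim that

$$
f_i(x)\le\hat f_i(x)\le f_i(x)+\frac\kappa2\|x-y\|^2\qquad(x\in W_i,\ y\in\mathcal Y_i).
\tag{18}
$$

For the upper bound, concentrate $\theta$ at $y$. The expression in (7) becomes

$$
f_i(y)+\langle\nabla f_i(y),x-y\rangle+\frac\kappa2\|x-y\|^2,
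$$

and its first two terms sum to at most $f_i(x)$.

For the lower bound, fix $\theta$, and put $z_y=y-\nabla f_i(y)/\kappa$ and $a=x-\sum_y\theta_yz_y$. Convexity and smoothness give

$$
f_i(x)\le\sum_y\theta_yf_i(z_y+a)\le\sum_y\theta_y\Big(f_i(y)-\frac{\|\nabla f_i(y)\|^2}{2\kappa}\Big)+\frac\kappa2\|a\|^2 .
$$

This proves (18).

Each $y_i^T$ belongs to $\mathcal Y_i$. Combining (15)–(18) with the choice of $T$, we obtain

$$
\inf\boldsymbol\lambda^\top\hat{\mathbf f}
\le\Phi(Y^T)+\frac\kappa2\|Y^T-y^T\|^2
\le\Phi^*+10D_T^2
\le\min\boldsymbol\lambda^\top\mathbf f+\frac\varepsilon2\boldsymbol\lambda^\top\boldsymbol\Delta .
\tag{19}
$$

The surrogate does not depend on $\boldsymbol\lambda$, so (19) holds for every weight vector with the same $\hat{\mathbf f}$.

**Step 4: from weights to targets.** The set

$$
\hat{\mathcal U}=\{\mathbf r':\hat{\mathbf f}(\mathbf w)\le\mathbf r'\text{ for some }\mathbf w\}
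$$

is convex and upward closed. It is also closed, because $\hat{\mathbf f}$ is continuous and $\sum_i\hat f_i\ge\sum_if_i$ is coercive.

Let $\mathbf r$ be attainable. If $\mathbf r+\frac\varepsilon2\boldsymbol\Delta\notin\hat{\mathcal U}$, strict separation gives a nonzero $\boldsymbol\lambda\ge\mathbf 0$ with

$$
\boldsymbol\lambda^\top\Big(\mathbf r+\frac\varepsilon2\boldsymbol\Delta\Big)<\inf\boldsymbol\lambda^\top\hat{\mathbf f}.
$$

This contradicts (19), since $\min\boldsymbol\lambda^\top\mathbf f\le\boldsymbol\lambda^\top\mathbf r$.

Applying (19) to unit weight vectors, together with (18), gives $\boldsymbol\Delta/2\le\hat{\boldsymbol\Delta}\le\boldsymbol\Delta$. Thus (8) is feasible, and all its solutions satisfy (2). The query bound is Lemma 3 with the stated $K$ and $T$. $\square$

### A.4 The upper bound in Theorem 4

Run Algorithm 1 with $\eta=1$, $\beta=0$, $T=\lceil16/\varepsilon\rceil$ and $K=144T^4$. Lemma 3 gives the stated query bound.

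Since $\nabla\Psi$ is $1$-Lipschitz,

$$
X^{t+1}=X^t-G(X^t)+\xi^t,\qquad \|\xi^t\|\le2\|e^t\| .
$$

Smoothness then gives

$$
\Phi(X^{t+1})\le\Phi(X^t)-\tfrac12\|G(X^t)\|^2+\tfrac12\|\xi^t\|^2 .
\tag{20}
$$

We show by induction that $\|e^t\|\le\sqrt E/T$. This is clear for $t=0$. Suppose it holds up to time $t<T$. The error terms in (20) then sum to at most $2E/T\le E/2$. Hence

$$
\sum_{\tau\le t}\|G(X^\tau)\|^2\le3E,\qquad \Psi(X^\tau)-\inf\Psi\le2E\quad(\tau\le t).
\tag{21}
$$

It follows that $\|X^\tau\|\le(\sqrt{3T}+2)\sqrt E$ and $\|\nabla\Psi(X^\tau)\|\le2\sqrt E$ for $\tau\le t$. Therefore

$$
\|z^\tau\|\le\|X^\tau\|+\|\nabla\Psi(X^\tau)\|+2\|e^\tau\|\le T\sqrt E,
$$

and $\|u^\tau\|\le2T\sqrt E$. By (13), $\|e^{t+1}\|\le12T\sqrt E/\sqrt K=\sqrt E/T$, which completes the induction.

The learner can compute all $X^t$ from the recorded data. It returns the $X^t$, $t<T$, that minimizes $\|X^{t+1}-X^t\|$. Each such step length differs from $\|G(X^t)\|$ by at most $2\sqrt E/T$. By (21), the returned point satisfies

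$$
\|G(X^t)\|\le\sqrt{3E/T}+4\sqrt E/T\le3\sqrt{E/T}\le\sqrt{\varepsilon E}.
$$

By (3), $\|G\|_\lambda^2$ is the left side of (9). $\square$

### A.5 Lower bounds

Norms in this subsection are Euclidean, and we label one distinguished objective $0$. The following lemma turns a separated family of trade-offs into a query lower bound.

**Lemma 5.** *Let $\kappa\ge3$. Let $\mathbf g$ consist of quadratics $g_i$ on $W_i$ with Hessian eigenvalues in $[2,\kappa]$, where $g_0=\|\cdot\|^2$. Fix $j_0\in I_0$ and $\delta,E>0$. Suppose that the weight vectors $\boldsymbol\lambda^1,\dots,\boldsymbol\lambda^M$ satisfy*

$$
\lambda_0^a=1,\qquad \sum_{i\in F_{j_0}}\lambda_i^a\le2,\qquad (\boldsymbol\lambda^a)^\top\boldsymbol\Delta(\mathbf g)\le E .
$$

*Suppose also that the functions $(\boldsymbol\lambda^a)^\top\mathbf g$ have minimizers $\mathbf w^a$ whose restrictions $p^a=\mathbf w^a|_0$ are pairwise at least $2\delta$ apart. Put $\bar\varepsilon=10^{-3}\min\{1,\delta^2/E\}$.*

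*Then $N(A,\kappa,\varepsilon)\ge M/3$ for $\varepsilon\le\bar\varepsilon$. If $\kappa=3$, then also $N_{\rm st}(A,\varepsilon)\ge M/3$ for $\varepsilon\le\frac23\bar\varepsilon$.*

*Proof.* Append a scalar coordinate $z$ to block $j_0$. For $x\in W_0$, define

$$
\psi(x,z)=\frac{\delta z}8\Big(1-\frac{\|x\|^2+z^2}{\delta^2}\Big)_+^2 .
$$

This function is $C^1$ and odd in $z$, and $|\psi|\le\delta^2/8$. It vanishes, together with its gradient, outside the open ball of radius $\delta$.

Inside the ball, write $p=(x,z)/\delta$ and $c=1-\|p\|^2$, and let $\mathbf e$ be the unit vector in the $z$ direction. Then

$$
8\nabla^2\psi=-4c\,(\mathbf ep^\top+p\mathbf e^\top)-4c\,\frac z\delta\,\mathrm{Id}+8\,\frac z\delta\,pp^\top .
$$

The norm of the right side is at most $12\|p\|-4\|p\|^3\le8$. Hence $\nabla\psi$ is $1$-Lipschitz.

*The instances.* For signs $\xi\in\{\pm1\}^M$, set

$$
f_0(x,z)=\|x\|^2+z^2-\sum_{a=1}^M\xi_a\psi(x-p^a,z).
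$$

Put $f_i=g_i+z^2$ for the other objectives in $F_{j_0}$, and $f_i=g_i$ for the rest. The open balls $B_a$ with centers $(p^a,0)$ and radius $\delta$ are disjoint. So $f_0$ is $1$-strongly convex and $3$-smooth, and $\mathbf f$ is an admissible instance. Its gaps satisfy

$$
(\boldsymbol\lambda^a)^\top\boldsymbol\Delta(\mathbf f)\le E+\delta^2/4 .
$$

*The targets.* Let $\mathbf r^a=\mathbf f(\mathbf w^a,\xi_a\delta/32)$. This target is attainable. It does not depend on $\xi$, because $\psi$ is odd in $z$. With $g_a^*=\min(\boldsymbol\lambda^a)^\top\mathbf g$,

$$
(\boldsymbol\lambda^a)^\top\mathbf r^a\le g_a^*+\frac{2\delta^2}{1024}-\frac{\delta^2}{256}\Big(1-\frac1{1024}\Big)^2\le g_a^*-\frac{\delta^2}{600}.
$$

Since $\bar\varepsilon(E+\delta^2/4)\le\delta^2/800$, any valid answer $(\mathbf w,z)$ for $\mathbf r^a$ satisfies

$$
(\boldsymbol\lambda^a)^\top\mathbf f(\mathbf w,z)\le(\boldsymbol\lambda^a)^\top\big(\mathbf r^a+\bar\varepsilon\boldsymbol\Delta(\mathbf f)\big)<g_a^* .
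\tag{22}
$$

On the other hand, expanding the quadratic $(\boldsymbol\lambda^a)^\top\mathbf g$ about its minimizer gives

$$
(\boldsymbol\lambda^a)^\top\mathbf f(\mathbf w,z)\ge g_a^*+\|\mathbf w|_0-p^a\|^2+z^2-\sum_{a'}\xi_{a'}\psi(\mathbf w|_0-p^{a'},z).
$$

If $(\mathbf w|_0,z)\notin B_a$, the right side is at least $g_a^*+7\delta^2/8$. If $(\mathbf w|_0,z)\in B_a$ and $\xi_az\le0$, it is at least $g_a^*$. Thus (22) forces $\operatorname{sign}z=\xi_a$.

*Counting queries.* Choose $\xi$ and $a$ independently and uniformly. A query lies over at most one ball, and its answer depends only on that ball's sign. Reveal this sign to the learner. After $N\le M$ queries, at most $N$ signs have been revealed, and the others remain uniform. The success probability is therefore at most $\frac12+\frac N{2M}$. Reaching $2/3$ requires $N\ge M/3$.

For the last claim, give the learner $\mathbf f/3$, whose gradients are $1$-Lipschitz, and request $\boldsymbol\lambda^a$. Condition (9) for $\mathbf f/3$ says that, for $\mathbf f$, $\|G\|_\lambda^2\le3\varepsilon(\boldsymbol\lambda^a)^\top\boldsymbol\Delta(\mathbf f)$. By strong convexity, the answer is within $\frac32\varepsilon(\boldsymbol\lambda^a)^\top\boldsymbol\Delta(\mathbf f)$ of the minimum of $(\boldsymbol\lambda^a)^\top\mathbf f$. This implies (22), and the same counting applies. $\square$

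We use the Gilbert–Varshamov bound in the following form. A set of size $p$ has at least $e^{p/8}$ subsets whose pairwise symmetric differences have size at least $p/4$. This follows by greedy selection from $\Pr(\mathrm{Bin}(p,\frac12)\le p/4)\le e^{-p/8}$.

**Proof of Theorem 1 and of the lower bound in Theorem 4.** The upper bound in (4) follows from Theorem 3, since $\ln n\le\omega$ and $2\kappa h\le(\kappa\omega)^2$.

*A comb.* Label its full row $0$, its other rows $1,\dots,b$, and the corresponding columns $j_1,\dots,j_b$. Start with scalar blocks. Let $g_i=\|\mathbf w|_i-\mathbf e_{j_i}\|^2$ for $i\in[b]$, and let $g_i=\|\mathbf w|_i\|^2$ for all other rows.

For $B\subseteq[b]$, give weight one to the rows in $\{0\}\cup B$ and weight zero to the rest. A minimizer has $w_{j_i}=1/2$ for $i\in B$, with all other coordinates zero. Let $B$ range over a Gilbert–Varshamov family. Lemma 5 applies with

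$$
j_0=j_1,\qquad M\ge e^{b/8},\qquad E=b,\qquad \delta^2=b/64 .
$$

*A shared block.* Choose $j_0$ with $F_{j_0}=\{0,\dots,n-1\}$, after relabeling, and give it dimension $n-1$. For $1\le i<n$, let $g_i=\|\mathbf w|_i-\mathbf e_i\|^2$, where $\mathbf e_i$ is the $i$-th unit vector of this block. Let $g_i=\|\mathbf w|_i\|^2$ otherwise. With weight one on rows $0$ and $i$ only, $\mathbf e_i/2$ is a minimizer. Lemma 5 applies with

$$
M=n-1,\qquad E=1,\qquad \delta^2=1/8 .
$$

Both constructions are admissible for every $\kappa\ge3$, and in both $\frac23\bar\varepsilon\ge\frac23\cdot\frac1{64000}>10^{-5}$. $\square$

**Proof of Corollary 1.** The largest number of neighbors of an objective lies between $\max\{b+1,n\}$ and $bn$. It is therefore bounded exactly when $b$ and $n$ are. All three claims now follow from (4) and $n\le m$. The same argument applies to the bounds of Theorem 4, using $h\le b(1+\ln n)$. $\square$

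**Proof of Theorem 2.** Set

$$
R=1+\Big\lfloor\frac{\sqrt\kappa}{10}\ln\frac1{64000\,\varepsilon}\Big\rfloor .
$$

For $\varepsilon\le10^{-5}$ we have $R\ge\sqrt\kappa\ln(1/\varepsilon)/300$.

Take the complete $q$-ary tree of depth $R$. Its vertices are the objectives, with root $0$. Its edges are the blocks, and $A$ is the incidence matrix. The bipartite graph of $A$ is a tree, $n=2$, and $q\le b\le s\le q+1$.

For a non-root vertex $v$, the block $\mathbf w_v$ on its parent edge has one coordinate for each leaf in the subtree of $v$. For a non-leaf vertex $v$, let $\mathbf w_{v+}$ be the concatenation of its children's blocks, which is indexed by the same leaves. With $\Lambda=(\kappa-2)/4$, define

$$
g_v=\begin{cases}
\|\mathbf w_{v+}\|^2,&v\text{ is the root},\\
\|\mathbf w_v\|^2+\|\mathbf w_{v+}\|^2+\Lambda\|\mathbf w_v-\mathbf w_{v+}\|^2,&v\text{ is internal},\\
(w_v-1)^2,&v\text{ is a leaf}.
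\end{cases}
$$

All Hessian eigenvalues are $2$ or $2+4\Lambda=\kappa$. Leaves have initial gap one, and all other objectives have initial gap zero.

Define $\gamma>0$ by $\cosh\gamma=1+1/\Lambda$, and put $\nu=1/(\Lambda\sinh\gamma)=\tanh(\gamma/2)<1$. Since $\gamma^2/2\le1/\Lambda\le12/\kappa$, we have $\gamma\le5/\sqrt\kappa$.

For a set $B$ of leaves, give weight one to the root and to the leaves in $B$. Give weight $\nu$ to internal vertices and weight zero to the other leaves. The weighted sum splits into one term per leaf $\ell$. If $a_1,\dots,a_R$ are the coordinates indexed by $\ell$ along the path from the root, this term is

$$
a_1^2+\nu\sum_{t=1}^{R-1}\big[a_t^2+a_{t+1}^2+\Lambda(a_t-a_{t+1})^2\big]+\mathbf 1\{\ell\in B\}(a_R-1)^2 .
$$

For $\ell\notin B$ the minimizer is zero. For $\ell\in B$ it is

$$
a_t=\tfrac12e^{-\gamma(R-t)} .
$$

To check this, use $1+\Lambda=\Lambda\cosh\gamma$. At this point, $\nu$ times the $t$-th bracket has partial derivatives $-2a_t$ and $2a_{t+1}$ in its two variables. These cancel at interior indices, and at the first index they cancel the derivative of $a_1^2$. At the last index the total derivative is $2a_R+2(a_R-1)=0$.

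The root therefore sees $\frac12e^{-\gamma(R-1)}$ times the indicator vector of $B$. Let $B$ range over a Gilbert–Varshamov family, and let $j_0$ be any edge at the root. The hypotheses of Lemma 5 hold with

$$
M\ge\exp(q^R/8),\qquad E=q^R,\qquad \delta^2=\frac{q^Re^{-2\gamma(R-1)}}{64}.
$$

The choice of $R$ gives $e^{-2\gamma(R-1)}\ge64000\,\varepsilon$, so $\varepsilon\le\bar\varepsilon$. This proves the stated lower bound.

Letting $q\to\infty$ gives the lower bound on the limit superior. The upper bound follows from (4). $\square$
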